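\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\EE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\la{\langle}
\def\ra{\rangle}
\def\ee{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The mean eigenvalue density of large Gaussian block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rashidi Far, Oraby, Bryc and Speicher determined the weak limit of the eigenvalue distribution of a centered selfadjoint Gaussian matrix with a fixed number of correlated $N\times N$ blocks. We prove the corresponding local limit theorem for every covariance in their model. Outside a finite set, the mean eigenvalue density equals the limiting density plus an explicit oscillating term of order $1/N$, up to $O(N^{-2})$, and the mean distribution function is within $O(N^{-2})$ of its limit. The rates $1/N$ for the density and $N^{-2}$ for the distribution function cannot be improved. On the whole line, the mean eigenvalue distribution converges in total variation at a polynomial rate. The bound for the distribution function extends, at each point outside a finite set, to every selfadjoint polynomial in independent GUE matrices.
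\end{abstract}

\section{Introduction}
When a multi-antenna channel has intersymbol interference, the same fading coefficients occur in several blocks of the channel matrix. Block Toeplitz matrices such as
\begin{equation}\label{toep}
\begin{bmatrix}W_1&W_2&W_3\\W_2&W_1&W_2\\W_3&W_2&W_1\end{bmatrix}
\end{equation}
show the same kind of dependence. For Gaussian blocks of size $N\to\infty$, Rashidi Far, Oraby, Bryc and Speicher \cite[Theorem 2]{ROBS} proved that the mean eigenvalue distribution converges weakly, and described the limit by a quadratic matrix equation. In practice one solves this equation and uses the resulting curve as the eigenvalue density at finite $N$. Weak convergence does not say that the densities are close, nor how large the error is.

Later work has sharpened the convergence in several ways. Haagerup and Thorbj{\o}rnsen \cite{HT} obtained the error $O(N^{-2})$ for smooth test functions, and Parraud \cite{Pa} a full expansion. Banna and Mai \cite{BM} gave polynomial rates in Kolmogorov distance. Under stability assumptions, the local laws of \cite{AEKN,EKN} count eigenvalues in intervals of length $N^{-1+\ee}$. Guionnet, Huang and Wang \cite{GHW} recently proved convergence to the sine process for noncomposite polynomials in Wigner matrices, at all but finitely many bulk energies; they also refer to a companion paper on block matrices. These statements concern integrals of the density. They give neither its values nor the distribution function to a precision below $1/N$.

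Pointwise expansions are known for the GUE, the Laguerre ensemble and some relatives \cite{KB,GFF,Sh}. Pointwise results also exist for particular orbital and band models with independent entries \cite{CFGK,DPS}. Here we obtain a pointwise expansion for all matrices in \cite[Theorem 2]{ROBS}. Blocks may vanish, repeat or be correlated, and no flatness or stability is assumed. The correction term is computed from the same matrix equation as the limit.

We start from a ratio of determinants, as in the supersymmetric method. The separate treatment of numerator and denominator follows Fyodorov \cite{Fy}, and for the numerator we use a duality of Br\'ezin--Hikami type \cite{BH}. The normalization of the matrix equation is a form of the polar decomposition in \cite{AEK}. Irreducibility and Perron--Frobenius theory replace flatness, as they do in \cite{GHW}. The main difficulty is the denominator, for which a general covariance offers no evident contour of steepest descent. We treat it by a maximum principle on the matrix upper half plane, together with the method of characteristics (see \cite{SW} for its use in local laws).

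Section~\ref{sec:pre} fixes the model and lists the known facts we need. The theorems are stated in Section~\ref{sec:st} and proved in Section~\ref{sec:pf}. Section~\ref{sec:ex} contains examples and remarks, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
For $Z\in M_d(\CC)$ we write $|Z|$, $\|Z\|$ and $\|Z\|_1$ for the Hilbert--Schmidt, operator and trace norms. We put $\Re Z=(Z+Z^*)/2$, $\Im Z=(Z-Z^*)/2i$ and $\la Z,Z'\ra=\Tr ZZ'$; this pairing is bilinear. Let $\HH=\{B:\Im B>0\}$. The letter $Y$ always denotes $\Im B$. The gradient of a holomorphic function is defined by $du=\la\nabla u,dB\ra$. Identity matrices and identity tensor factors are omitted. Constants $c,C>0$ depend only on the coefficients of the model and may change from line to line.

\subsection{Gaussian block matrices}
Let $W_1,\dots,W_r$ be independent $N\times N$ GUE matrices with entries of variance $1/N$. For selfadjoint $A_1,\dots,A_r\in M_d(\CC)$ put
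\begin{equation}\label{model}
X_N=\sum_{l=1}^rA_l\otimes W_l,\qquad \eta(Z)=\sum_{l=1}^rA_lZA_l .
\end{equation}
This is the model of \cite[Theorem 2]{ROBS}. Indeed, the $(1,1)$ entries of the blocks there form a selfadjoint Gaussian $d\times d$ matrix, which can be written as $N^{-1/2}\sum_l g_lA_l$ with independent standard $g_l$. The covariance function is then $\sigma(a,b;a',b')=d\sum_l(A_l)_{ab}(A_l)_{a'b'}$, as for \eqref{model}. The map $\eta$ is positive, and selfadjoint for the Hilbert--Schmidt product.

For a selfadjoint $A_0\in M_d(\CC)$, let $\mu_N$ be the expected empirical eigenvalue distribution of $A_0+X_N$ and $\mu$ its weak limit. Their distribution functions are $F_N,F$, and their Cauchy transforms are $G_N,G$. We take $A_0=0$ unless we say otherwise.

\subsection{Cauchy transform and matrix equation}
Let $s_1,\dots,s_r$ be free standard semicircular elements in a tracial von Neumann algebra with trace $\tau$. Put $X_\infty=\sum A_l\otimes s_l$ and $M(B)=(\mathrm{id}\otimes\tau)(B-X_\infty)^{-1}$. Then $G(z)=\frac1d\Tr M(z-A_0)$. We use three known facts.

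\smallskip\noindent
(K1) For $B\in\HH$, $M(B)$ is the only solution of
\begin{equation}\label{dyson}
B=M^{-1}+\eta(M)
\end{equation}
for which $V:=-\Im M$ is positive definite \cite{HRS}.

\smallskip\noindent
(K2) $|\int h\,d\mu_N-\int h\,d\mu|\le C\|h\|_{C^8}N^{-2}$. This follows from the bound $|G_N(z)-G(z)|\le CN^{-2}(1+|z|)^2(\Im z)^{-7}$ of \cite[Theorem 5.7]{HT} and the Helffer--Sj\"ostrand formula. The mass outside a large interval is controlled by applying it to a cutoff.

\smallskip\noindent
(K3) $\mu_N(\{x\})\ge\mu(\{x\})$ for all $x$. By \cite{MSY}, $d(1-\mu(\{x\}))$ is the inner rank of $x-A_0-\sum A_lx_l$, that is, the least inner dimension in a factorization over noncommutative polynomials. Substituting the $W_l$ in such a factorization gives the inequality.

\smallskip
We shall also use the $d^2\times d^2$ determinant
$$D(M',M)=\det\bigl(Z\mapsto Z-M'\eta(Z)M\bigr).$$
Transposition with respect to $\la\cdot,\cdot\ra$ and Sylvester's determinant identity show that $D(M',M)=D(M,M')$. The derivative of \eqref{dyson} is
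\begin{equation}\label{deriv}
dM-M\eta(dM)M=-M\,dB\,M .
\end{equation}
Hence a solution that is holomorphic on an open subset of $M_d(\CC)$ has $D(M,M)\ne0$. Conversely, through a solution with $D(M,M)\neq0$ there passes a locally unique holomorphic one.

\section{Statement of the Theorems}\label{sec:st}
\subsection{Selfadjoint block matrices}
\begin{notation}\label{not}
1) Suppose that the tuple $(A_l)$ is nonzero and \emph{irreducible}: it has no common invariant subspace except $0$ and $\CC^d$. Let $\cB$ be the set of real $x\ne0$ for which \eqref{dyson} with $B=x$ has a solution with $V>0$. For $x\in\cB$ put
\begin{equation}\label{kappa}
\rho(x)=\frac{\Tr V}{\pi d},\qquad
\kappa(x)=\frac{D^\circ}{2\,|D(M,M)|\,\Tr\bigl(V\eta(V)\bigr)} ,
\end{equation}
where $D^\circ$ is the product of the nonzero eigenvalues of $Z\mapsto Z-M^*\eta(Z)M$. We shall see that this solution is unique, that $\cB$ is a finite union of bounded open intervals, and that $\kappa$ is positive and continuous.

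2) A general tuple is an orthogonal sum of a zero tuple and nonzero irreducible tuples of sizes $d_1,\dots,d_m$. We write $\cB^{(j)},\rho^{(j)},\kappa^{(j)},F^{(j)}$ for the objects belonging to the $j$th one. Let
$$\Sigma=\{0\}\cup\bigcup_j\partial\cB^{(j)},\qquad \delta(x)=\min\{1,\dist(x,\Sigma)\}.$$
The set $\Sigma$ is finite.
\end{notation}

\begin{theorem}\label{thm:local}
Let $X_N$ be any matrix of the form \eqref{model}. On $\RR\setminus\{0\}$ the measure $\mu_N$ has a smooth density $\rho_N$. There is a constant $C$ such that, for all $N$ and all $x\notin\Sigma$,
\begin{equation}\label{main}
\biggl|\rho_N(x)-\sum_{j:\,x\in\cB^{(j)}}\frac{d_j}d\,\rho^{(j)}(x)
\Bigl(1-\frac{\kappa^{(j)}(x)}N\cos\bigl(2\pi Nd_jF^{(j)}(x)\bigr)\Bigr)\biggr|
\le\frac{C}{N^2\delta(x)^{C}}
\end{equation}
and
\begin{equation}\label{mainF}
|F_N(x)-F(x)|\le \frac{C}{N^2\delta(x)^{C}} .
\end{equation}
\end{theorem}

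Thus the expected number of eigenvalues below a fixed $x\notin\Sigma$ is $NdF(x)+O(1/N)$. The next theorem treats arbitrary Borel sets and shows that the local rates are exact.

\begin{theorem}\label{thm:tv}
For any nonzero matrix of the form \eqref{model} there are $c,C>0$ such that, for all large $N$,
$$\frac cN\le\sup_{E\subset\RR\ \mathrm{Borel}}|\mu_N(E)-\mu(E)|\le \frac C{N^{c}} .$$
If $(A_l)$ is irreducible and $K\subset\cB$ is a compact interval of positive length, then
$$\lim_{N\to\infty}N\int_K|\rho_N-\rho|=\frac2\pi\int_K\rho\kappa>0,\qquad
\liminf_{N\to\infty}N^2\sup_K|F_N-F|>0 .$$
\end{theorem}

\subsection{Wishart type block matrices}
Let $H$ be an $a\times b$ array of $N\times N$ blocks such that $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ has the form \eqref{model}. The channel matrices of \cite{ROBS} are examples. The mean eigenvalue density of $HH^*$ at $t>0$ is $\frac{a+b}{2a\sqrt t}\rho_N(\sqrt t)$, so Theorem~\ref{thm:local} gives its expansion. Rectangular blocks whose sides are fixed integer multiples of $N$ are included by cutting them into squares.

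\subsection{Polynomials in GUE matrices}
\begin{theorem}\label{thm:poly}
Let $\mathfrak p$ be a selfadjoint noncommutative polynomial with scalar or matrix coefficients. Let $F_N^{\mathfrak p}$ be the mean eigenvalue distribution function of $\mathfrak p(W_1,\dots,W_r)$, and let $F^{\mathfrak p}$ be the distribution function of $\mathfrak p(s_1,\dots,s_r)$. For all but finitely many $x\in\RR$ there is $C_x$ such that
$$|F^{\mathfrak p}_N(x)-F^{\mathfrak p}(x)|\le C_xN^{-2}\qquad\text{for all }N.$$
\end{theorem}

\section{Proof of the Main Theorems}\label{sec:pf}
In Sections~\ref{s1}--\ref{s5} we allow any $A_0$, since Theorem~\ref{thm:poly} needs this. We write $B_z=z-A_0$.

\subsection{The matrix equation on the real line}\label{s1}
For invertible $S$, the \emph{congruence}
$$(B,A_l,M)\mapsto(S^*BS,\ S^*A_lS,\ S^{-1}M(S^*)^{-1})$$
preserves \eqref{dyson} and the spectra of the maps $M\eta(\cdot)M$ and $M^*\eta(\cdot)M$. If $V>0$, the choice
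\begin{equation}\label{S}
S=V^{1/2}\bigl(1+(V^{-1/2}(\Re M)V^{-1/2})^2\bigr)^{1/4}
\end{equation}
makes $M$ unitary. We call a selfadjoint $B$ \emph{irreducible} if it is invertible and the tuple $(B^{-1}A_l)$ is irreducible. Congruence preserves this property too.

\begin{lemma}\label{lem:alg}
Let $B$ be irreducible and let $M$ solve \eqref{dyson} with $V\ge0$.
\begin{enumerate}
\item[(a)] $V=M\eta(V)M^*=M^*\eta(V)M$, and either $V=0$ or $V>0$.
\item[(b)] If $V>0$ and $M$ is unitary, then $\eta(V)=V$, the spectrum of $\eta$ lies in $[-1,1]$, and $M,M^*$ are the only unitary solutions of \eqref{dyson}.
\item[(c)] If $V>0$, then $M\eta(\cdot)M$ and $M^*\eta(\cdot)M$ have spectral radius at most $1$. The number $1$ is not an eigenvalue of the first map and is an algebraically simple eigenvalue of the second.
\end{enumerate}
\end{lemma}

\begin{proof}
Every solution $M'$ satisfies
\begin{equation}\label{gen}
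M'B=1+\sum_l(M'A_l)^2,\qquad B^{-1}A_l=(M'B)^{-1}M'A_l .
\end{equation}
So the tuple $(M'A_l)$ is irreducible. The identities in (a) are the imaginary part of \eqref{dyson}. They show that the range of $V$ is invariant under all $MA_l$, which proves (a).

For (b) and (c) we may take $M$ unitary. Then $V$ commutes with $M$, so $\eta(V)=V$. The powers of the positive map $\eta$ are therefore bounded. Since $\eta$ is selfadjoint, it is a Hilbert--Schmidt contraction.

Let $M'$ be a unitary solution, and suppose that $Z=M'\eta(Z)M$ with $Z\ne0$. We claim that $M'=M^*$ and $Z\in\CC V$. Put $E_l=M^*A_l$, $E_l'=M'A_l$ and $T=ZV^{-1}$. The map $H\mapsto\sum E_l'^*HE_l'$ is a positive contraction. By Perron--Frobenius theory \cite{EH} and irreducibility, it has an eigenvector $H>0$ with eigenvalue $\lambda\le1$. Since $\sum E_lVE_l^*=V$ and $\sum E_l'TVE_l^*=TV$,
$$\sum_l\bigl|H^{1/2}(E_l'T-TE_l)V^{1/2}\bigr|^2=(\lambda-1)\Tr(HTVT^*)\le0 .$$
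Thus $E_l'T=TE_l$. Applying \eqref{gen} to $M'$ and $M^*$, we find that $M'BT=TM^*B$ and that $T$ commutes with every $B^{-1}A_l$. By Schur's lemma $T$ is a nonzero scalar, and the claim follows.

If $M'\neq M$, the claim applies to $Z=M'-M$, and this completes (b). The choices $M'=M$ and $M'=M^*$ give (c), because a contraction has no nontrivial Jordan block at $1$.
\end{proof}

Let $\cB$ be the set of real $x$ for which $B_x$ is irreducible and \eqref{dyson} has a solution with $V>0$. This agrees with Notation~\ref{not} in the case considered there. By Lemma~\ref{lem:alg}(c) the solution extends holomorphically to a ball around $B_x$, and by (K1) it equals $M(\cdot)$ on $\HH$. So it is unique, and $\mu$ has the analytic density $\rho$ of \eqref{kappa} on $\cB$. The nonreal eigenvalues of $M^*\eta(\cdot)M$ come in conjugate pairs, so $D^\circ>0$, and $\kappa$ is positive and continuous.

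By Burnside's theorem, irreducibility is a Zariski open condition. Hence $\cB$ is open. It is bounded, and it is semialgebraic by the Tarski--Seidenberg theorem. Thus it is a finite union of open intervals.

We call a function on $\cB$ \emph{tame} if it is bounded by $C\dist(x,\partial\cB)^{-C}$. The symbol $O_*$ denotes a bound whose constant is tame and independent of $N$. Every locally bounded semialgebraic function on $\cB$ is tame \cite[Section 2.6]{BCR}. This applies to $M$, $V$, $\eta(V)$, $S$, $D(M,M)$ and their inverses. By the quantitative implicit function theorem, $M(\cdot)$ is holomorphic with tame bounds on a ball $|B-B_x|\le r_x\le 1$, where $1/r_x$ is tame. We shrink $r_x$ by tame factors when needed.

Throughout, $y_0=N^{-5}$. In Sections~\ref{s3} and~\ref{s4} we assume that $N$ exceeds a sufficiently large tame function of $x$.

\subsection{A formula for ratios of determinants}\label{s2}
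Let $Q$ be any centered complex Gaussian $d\times d$ matrix with
\begin{equation}\label{Q}
\EE\la Q,Z\ra^2=-\la Z,\eta(Z)\ra/N .
\end{equation}
One is constructed in Section~\ref{s4}. Expectations of polynomials in the entries of $Q$ depend only on \eqref{Q}. For $N\ge d$ and a polynomial $p$ on $M_d(\CC)$ define
$$\cI(B)=\EE\det(B-X_N)^{-1},\qquad \cJ_{B}[p]=\EE\bigl[\det(B-Q)^{N-d}p(B-Q)\bigr].$$
Let $\cD(T,M)=\det(Z\mapsto TZ-\eta(Z)M)$.

\begin{proposition}\label{prop:ratio}
For $N\geq d$, $B\in\HH$ and $B'\in M_d(\CC)$,
$$\EE\,\frac{\det(B'-X_N)}{\det(B-X_N)}=\cJ_{B'}\bigl[\,T\mapsto\cD(T,-\tfrac1N\nabla)\,\cI(B)\bigr].$$
\end{proposition}

\begin{proof}
We first show that for every $dN\times dN$ matrix $\mathbf T$,
\begin{equation}\label{dual}
\EE\det(\mathbf T-X_N)=\EE\det(\mathbf T-Q\otimes 1).
\end{equation}
Each side is obtained by applying to $\det$ the exponential of an operator with constant coefficients. On the left this operator is
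$$\frac1{2N}\sum(A_l)_{ab}(A_l)_{ce}\,\partial_{ap,bq}\,\partial_{cq,ep}.$$
On the right, the two derivatives are replaced by $-\partial_{ap,ep}\,\partial_{cq,bq}$. The difference of the two operators annihilates $\det$, by antisymmetry in the columns. This proves \eqref{dual}.

Since $W_l^T$ has the same law as $W_l$, we may let $X_N$ act on $d\times N$ matrices by $\phi\mapsto\sum A_l\phi W_l$. With $P=\phi\phi^*$ and $c_N=(-iN/\pi)^{Nd}$,
$$\det(B-X_N)^{-1}=c_N\int\exp\Bigl(iN\la B,P\ra-iN\sum_l\Tr(\phi^*A_l\phi W_l)\Bigr)d\phi .$$
Taking expectations gives
\begin{equation}\label{Iint}
\cI(B)=c_N\int\exp\bigl(iN\la B,P\ra-\tfrac N2\la P,\eta(P)\ra\bigr)\,d\phi .
\end{equation}
If the factor $\det(B'-X_N)$ is present, completing the square also replaces $W_l$ by $W_l-i\phi^*A_l\phi$ in that factor. By \eqref{dual}, its expectation becomes the expected determinant of
$$\psi\mapsto T\psi+i\eta(\psi\phi^*)\phi,\qquad T=B'-Q .$$
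The second summand factors through $\psi\mapsto\psi\phi^*\in M_d(\CC)$. By Sylvester's identity the determinant is $(\det T)^{N-d}\cD(T,-iP)$. Finally, $-\frac1N\nabla$ acts in \eqref{Iint} as multiplication by $-iP$. All integrals converge absolutely because $Y>0$.
\end{proof}

\subsection{The denominator}\label{s3}
Put $\Delta=\la\nabla,\eta(\nabla)\ra$ and $k=d^2$. The operator $\Delta$ can be indefinite, but on holomorphic functions it obeys the following one-sided bound.

\begin{lemma}\label{lem:max}
Let $u$ be holomorphic, let $\chi$ be real and smooth, and let $y\in\RR$. Suppose that $|u|\det(Y-y)^ke^{\chi}$ has a positive local maximum at a point where $Y>y$, $\|d\chi\|\le\beta$ and $\|d^2\chi\|\le\beta^2$. At this point, with $H=(Y-y)^{-1}$,
$$\Bigl|\frac{\nabla u}u-ikH\Bigr|\le\beta,\qquad \Re\frac{\Delta u}u\le C\beta(\Tr H+\beta).$$
\end{lemma}

\begin{proof}
The first bound is the first order condition. Let $E$ be selfadjoint and put $H_1=H+\beta$. The second order conditions in the directions $e^{i\theta}E$ give
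$$|\partial_E^2\log u|\le k\Tr(HEHE)+\beta^2|E|^2\le k\,|H_1^{1/2}EH_1^{1/2}|^2 .$$
Consider the covariance map with coefficients $H_1^{1/2}A_lH_1^{1/2}$. It has an orthonormal basis of selfadjoint eigenvectors $e_a$, and its eigenvalues satisfy
$$|\lambda_a|\le\sum_l|H_1^{1/2}A_lH_1^{1/2}|^2=\la H_1,\eta(H_1)\ra .$$
We have $\Delta=\sum_{a=1}^{k}\lambda_a\partial_{E_a}^2$ with $E_a=H_1^{-1/2}e_aH_1^{-1/2}$. Hence $|\Delta\log u|\le k^2\la H_1,\eta(H_1)\ra$. Now
$$\frac{\Delta u}u=\Delta\log u+\Bigl\la\frac{\nabla u}u,\eta\Bigl(\frac{\nabla u}u\Bigr)\Bigr\ra ,$$
and the last term is $-k^2\la H,\eta(H)\ra+O(\beta\Tr H+\beta^2)$. The terms quadratic in $H$ cancel.
\end{proof}

Let $f(B)=(\Tr\otimes\tau)\log(B-X_\infty)$, with the principal logarithm. Then $\nabla f=M$, so $f$ extends to the ball around $B_x$.

\begin{proposition}\label{prop:den}
Put $a=e^{Nf}\cI$. There is a branch $\alpha_0$ of $D(M(B),M(B))^{-1/2}$ such that, for $x\in\cB$ and all derivatives of order $|\gamma|\le d^2+1$,
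$$\partial^\gamma a(B_x+iy_0)=\partial^\gamma\alpha_0(B_x)+O_*(1/N).$$
\end{proposition}

\begin{proof}
For $0\le t\le1$, define $\cI_t,f_t,M_t,V_t,a_t$ by replacing each $A_l$ with $\sqrt tA_l$. The symbols $\eta$ and $\Delta$ keep their meaning. From \eqref{Iint} and \eqref{dyson},
$$\partial_t\cI_t=\tfrac1{2N}\Delta\cI_t,\qquad
\partial_tf_t=-\tfrac1{2t}\Tr(BM_t-1)=-\tfrac12\la M_t,\eta(M_t)\ra .$$
Consequently
\begin{equation}\label{pde}
\partial_ta_t+\la\eta(M_t),\nabla a_t\ra+\tfrac12(\Delta f_t)a_t=\tfrac1{2N}\Delta a_t,\qquad a_0=1 .
\end{equation}
Let $R=(B-\sqrt tX_\infty)^{-1}$. Differentiating twice gives $\Delta f_t=-\sum_l\tau(T_l^2)$, where
$$T_l=(\Tr\otimes\mathrm{id})(A_lR)=(\Tr\otimes\mathrm{id})(Y^{-1/2}A_lRY^{1/2}).$$
Since $(\mathrm{id}\otimes\tau)(RYR^*)=V_t$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{pot}
|\Delta f_t|\le d\,\la Y^{-1},\eta(V_t)\ra .
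\end{equation}

\emph{Step 1: a bound independent of $N$.} Fix $0<y\le1$. On the set $0\le t\le1$, $Y\ge(1+t)y$, consider
$$\Theta=|a_t(B)|\,\det\bigl(Y-(1+t)y\bigr)^k\exp\bigl(-\sqrt{1+y^2|B|^2}-C_1t\bigr).$$
For fixed $N$ the function $a_t$ is bounded on this set, because
$$a_t=e^{N(f_t-f_0)}\,\EE\det\bigl(1+\sqrt tX_N(B-\sqrt tX_N)^{-1}\bigr)$$
and $|f_t-f_0|\le d\|X_\infty\|/y$. So $\Theta$ attains a positive maximum.

Suppose that this happens at some $t>0$. Apply Lemma~\ref{lem:max} with $\beta=y$ and $H=(Y-(1+t)y)^{-1}\ge Y^{-1}$. Using \eqref{pde}, \eqref{pot} and $\|M_t\|\le1/y$, we obtain
$$0\le\partial_t\log\Theta\le-\bigl(k-\tfrac d2\bigr)\la H,\eta(V_t)\ra+C+\tfrac CN\,y(\Tr H+y)-ky\Tr H-C_1 .$$
This is impossible once $N$ and $C_1$ exceed constants independent of $y$. The maximum is therefore at $t=0$, where $\Theta\le Cy^{-kd}$. Put $\nu(B)=1+|B|+\|Y^{-1}\|$ and choose $y=1/(3\nu(B))$. We get
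\begin{equation}\label{apriori}
|a_t(B)|\le C\nu(B)^C\qquad\text{on }[0,1]\times\HH .
\end{equation}
By Cauchy's estimates, bounds of this form pass to derivatives in $B$.

\emph{Step 2: expansion inside $\HH$.} Fix $(t,B)$, write $M=M_t(B)$, and put $B(s)=B-(t-s)\eta(M)$ for $0\le s\le t$. Then $\Im B(s)\ge Y$ and $\nu(B(s))\le C\nu(B)$. By (K1), $M_s(B(s))=M$. With $\cK=M\eta(\cdot)M$, equation \eqref{deriv} gives
$$\Delta f_s(B(s))=-\Tr\bigl((1-s\cK)^{-1}\cK\bigr)=\frac d{ds}\log\det(1-s\cK).$$
Put $\alpha_0(t,B)=\det(1-t\cK)^{-1/2}$, with the value $1$ at $t=0$. By \eqref{deriv}, both $\alpha_0$ and $1/\alpha_0$ obey bounds of the form \eqref{apriori}. Integrating \eqref{pde} along $B(s)$ gives $a=\alpha_0+\frac1N\cT a$, where
$$(\cT u)(t,B)=\frac{\alpha_0(t,B)}2\int_0^t\frac{\Delta u}{\alpha_0}(s,B(s))\,ds .$$
The operator $\cT$ preserves holomorphy and bounds of the form \eqref{apriori}. Put $\alpha_1=\cT\alpha_0$ and $u=a-\alpha_0-\alpha_1/N$. Then $u=N^{-2}\cT^2a$, and so
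\begin{equation}\label{inner}
|\partial^\gamma u|\le C_\gamma N^{-2}\nu(B)^{C_\gamma}.
\end{equation}

At $t=1$, the functions $\alpha_0$ and $\alpha_1$ extend holomorphically, with tame bounds, to $|B-B_x|\le r_x$. To see this, note that by \eqref{deriv} the integrand defining $\alpha_1$ is a polynomial in $(s,M)$ divided by a power of $\det(1-s\cK)$. At $B_x$ the eigenvalues $\lambda$ of $\cK$ satisfy $|\lambda|\le1$, and hence $|1-s\lambda|\ge\frac12|1-\lambda|$. Thus $1/\det(1-s\cK)$ is tame uniformly in $s$, and it remains so on the ball.

\emph{Step 3: passing to the boundary.} The function $a$ is invariant under $(t,B)\mapsto(s^2t,sB)$, and hence so are $\alpha_0$ and $\alpha_1$. At $t=1$ we may therefore replace $\partial_t$ by $-\frac12\la B,\nabla\ra$. This gives
\begin{equation}\label{static}
\la v,\nabla u\ra-(\Delta f)u+\tfrac1N\Delta u=-N^{-2}\Delta\alpha_1,\qquad v=B-2\eta(M).
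\end{equation}
Let $\Omega=\{|B-B_x|\le r_x,\ Y\ge y_0\}$ and $n=d^2+kd+2$. Choose a tame $\Lambda\ge 1/r_x$ that bounds $v$, $\Delta f$, $\Delta\alpha_1$ and their derivatives up to order $n$ on $\Omega$. We also require $\Im v=Y+2\eta(V)\ge1/\Lambda$ there. Let $\lambda=N^\ee$, with a fixed $\ee<1/2$ to be chosen. By our assumption on $N$, $\lambda$ exceeds any prescribed tame function. Consider
$$\Theta'=\max_{|\gamma|\le n}\ \max_{\Omega}\ |\partial^\gamma u|\,\det(Y-y_0)^ke^{-\lambda|B-B_x|^2}.$$
We claim that $\Theta'\le C\lambda^CN^{-2}$, with $C$ independent of $\ee$.

Let the maximum be attained by $w=\partial^\gamma u$ at $B$. If $|B-B_x|=r_x$, then \eqref{inner} gives $\Theta'\le CN^Ce^{-\sqrt\lambda}\le N^{-2}$. The weight is at most $1$, so the claim is also clear if $\Theta'=0$ or $|w(B)|\le N^{-2}$.

In the remaining case $B$ is an interior point, and $|w(B)|$ dominates $N^{-2}$ and all derivatives of $u$ at $B$ of order at most $n$. Differentiating \eqref{static} gives
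$$\bigl|\la v,\nabla w\ra+\tfrac1N\Delta w\bigr|\le C\Lambda|w|\qquad\text{at }B .$$
Divide by $w$, take real parts, and apply Lemma~\ref{lem:max} with $\beta=2\lambda$. The result is
$$\frac k\Lambda\Tr H\le k\la\Im v,H\ra\le C\Lambda\lambda+\frac{C\lambda}N(\Tr H+\lambda).$$
Hence $\Tr H\le\lambda^2$, so that $Y\ge\lambda^{-2}$. Now \eqref{inner} proves the claim.

Finally let $|\gamma|\le d^2+1$ and $g(y)=\partial^\gamma u(B_x+iy)$. Taylor's formula at $y=1/\lambda$ gives
$$|g(y_0)|\le\sum_{j\le kd}|g^{(j)}(1/\lambda)|+\int_{y_0}^{1/\lambda}(y-y_0)^{kd}|g^{(kd+1)}(y)|\,dy\le C\lambda^CN^{-2}.$$
Here we used \eqref{inner} for the sum and the claim for the integral. For small $\ee$ the right side is $O(1/N)$. Since $\alpha_0$ and $\alpha_1$ have tame derivatives, the proposition follows.
\end{proof}

Along the line $B(s)$ of Step 2 we have $\frac d{ds}f_s(B(s))=\frac12\la M,\eta(M)\ra$ and $B(0)=M^{-1}$. Therefore
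\begin{equation}\label{ef}
e^{f}=e^{\la M,\eta(M)\ra/2}/\det M .
\end{equation}

\subsection{The numerator}\label{s4}
\begin{proposition}\label{prop:num}
Let $x\in\cB$, $M=M(B_x)$ and $B=B_x+iy_0$. There is a number $\sigma_x$ with $\sigma_x^2D(M,M)=1$ such that, for polynomials $p$ of degree at most $d^2$ with coefficients $O_*(1)$,
\begin{align*}
e^{-Nf(B)}\cJ_B[p]={}&\sigma_x(\det M)^d\,p(M^{-1})\\
&+e^{2\pi iNdF(x)}\,\overline{\sigma_x}\,(\det M^*)^d\,p\bigl((M^*)^{-1}\bigr)+O_*(1/N).
\end{align*}
\end{proposition}

\begin{proof}
We have $\Im f(B_x)=\pi d(1-F(x))$, so the phase factor equals $e^{-2iN\Im f(B_x)}$. Under the congruence \eqref{S}, with the corresponding substitution in $p$, both sides are multiplied by $|\det S|^{-2d}$. We may thus assume that $M$ is unitary and $B=B_x+E$ with $E=O_*(y_0)$.

Let $\omega=(\xi,\zeta)$ be a pair of selfadjoint matrices with density $(N/2\pi)^{d^2}e^{-N|\omega|^2/2}$. Then
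$$Q=\Gamma\omega:=\tfrac i2(1+\eta)\xi+\tfrac12(1-\eta)\zeta$$
satisfies \eqref{Q}, since $\Gamma\Gamma^T=-\eta$. For any polynomial $g$,
$$\EE\,g(Q)=e^{N\la M,\eta(M)\ra/2}\,\EE\bigl[e^{N\la M,Q\ra}g(Q+\eta(M))\bigr].$$
Together with \eqref{ef}, and writing $T=M^*-Q$, this gives
\begin{equation}\label{Jint}
e^{-Nf(B_x)}\cJ_B[p]=(\det M)^N\,\EE\bigl[e^{N\la M,Q\ra}\det(T+E)^{N-d}\,p(T+E)\bigr].
\end{equation}
Every matrix satisfies $|\det T|\le e^{\|T\|_1-d}$. So the integrand, including the Gaussian density, is bounded by $CN^{d^2}e^{-N\Psi_0+N\|E\|_1}|p(T+E)|$, where
\begin{align*}
\Psi_0(\omega)&=\tfrac12|\omega|^2-\Re\la M,Q\ra-\|T\|_1+d\\
&=\tfrac12\bigl(|\omega|^2-|Q|^2\bigr)+\tfrac12\dist(T,U(d))^2 .
\end{align*}

\emph{The zeros of $\Psi_0$.} By Lemma~\ref{lem:alg}(b), $|Q|\le|\omega|$. Equality forces $\eta(\xi)=\xi$ and $\eta(\zeta)=-\zeta$, and then $Q=i\xi+\zeta$ and $\eta(Q^*)=-Q$. If in addition $T$ is unitary, then $T^*=M-Q^*$ solves \eqref{dyson} at $B_x$, so it is $M$ or $M^*$. Thus $\Psi_0\ge0$, and its only zeros are $0$ and $\omega_*=(2V,0)$.

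The quadratic part of $\Psi_0$ at $0$ is $\frac12(|\omega|^2-|Q|^2)+\frac12|\Re(MQ)|^2$. If it vanishes, then $Q^*=-MQM=M\eta(Q^*)M$, and $\omega=0$ by Lemma~\ref{lem:alg}(c). So this zero is nondegenerate.

The reflection $(\xi,\zeta)\mapsto(2V-\xi,\zeta)$ exchanges the two zeros. Because $\eta(V)=V$, it sends $T$ to $T^*$, and it sends $-\frac12|\omega|^2+\la M,Q\ra$ to its complex conjugate plus $2i\la\Re M,V\ra$. In particular it preserves $\Psi_0$. As $\Psi_0\ge\frac12|\omega|^2-C|\omega|$, we conclude that
\begin{equation}\label{coer}
\Psi_0(\omega)\ge c(x)\min\{|\omega|,|\omega-\omega_*|\}^2 .
\end{equation}
The best constant $c(x)$ is semialgebraic. By compactness and nondegeneracy it is locally bounded away from zero. So $1/c(x)$ is tame.

\emph{Laplace's method.} Differentiating \eqref{Jint} with respect to $E$ costs a factor $O_*(N)$, by the same bounds. We may therefore put $E=0$, and identify $f(B)$ with $f(B_x)$, at the cost $O_*(Ny_0)$. By \eqref{coer}, only neighborhoods of $0$ and $\omega_*$ contribute. Near $0$ the integrand is $(N/2\pi)^{d^2}e^{-N\Psi}(\det T)^{-d}p(T)$, where
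$$\Psi=\tfrac12|\omega|^2-\la M,Q\ra-\log\det(1-MQ)=\tfrac12|\omega|^2+\tfrac12\la Q,MQM\ra+O(|\omega|^3)$$
and $\Re\Psi\ge\Psi_0$. Expand in $N^{-1/2}$ after rescaling $\omega$. The first correction is odd and integrates to zero, and \eqref{coer} bounds the remainder by $O_*(1/N)$. The leading term is $\sigma_x(\det M)^dp(M^{-1})$, where $\sigma_x$ is the Gaussian integral of the quadratic part of $\Psi$. Sylvester's identity and $\Gamma\Gamma^T=-\eta$ give $\sigma_x^{-2}=D(M,M)$.

By \eqref{ef}, the reflection turns the factor multiplying $p$ in the integrand into its complex conjugate times $e^{-2iN\Im f(B_x)}$. This gives the stated contribution of $\omega_*$.
\end{proof}

\subsection{The Cauchy transform near the real line}\label{s5}
\begin{proposition}\label{prop:G}
For $x\in\cB$ and all $N$,
\begin{align}
G_N(x+iy_0)&=G(x+i0)+\frac{i\pi\rho(x)\kappa(x)}N\,e^{2\pi iNdF(x)}+O_*(N^{-2}),\label{GN}\\
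F_N(x)&=F(x)+O_*(N^{-2}).\label{FN}
\end{align}
\end{proposition}

\begin{proof}
If $N$ is below a given tame function, both bounds are trivial, because $|G_N(x+iy_0)|\le N^5$. So we may use Propositions~\ref{prop:den} and~\ref{prop:num}. Write $M_z=M(B_z)$, $M=M_x$ and $\alpha_0(z)=\alpha_0(B_z)$. By Proposition~\ref{prop:ratio},
\begin{equation}\label{rat}
\EE\frac{\det(B'-X_N)}{\det(B_z-X_N)}=e^{-Nf(B_z)}\cJ_{B'}[p_z],\qquad
p_z(T)=\bigl[\cD\bigl(T,M(\cdot)-\tfrac1N\nabla\bigr)a\bigr](B_z).
\end{equation}
Let $z_0=x+iy_0$. By Proposition~\ref{prop:den}, $p_z$ and $\partial_zp_z$ at $z_0$ agree, up to $O_*(1/N)$, with $\alpha_0(z)\cD(T,M_z)$ and its derivative at $x$. Note that
$$(\det M')^d\,\cD(M'^{-1},M_z)=D(M',M_z),\qquad D(M^*,M)=0 .$$

For $z=z_0$ and $B'=B_{z_0}$ the ratio \eqref{rat} equals $1$. Proposition~\ref{prop:num} then gives $\sigma_x\alpha_0(x)D(M,M)=1$, that is, $\alpha_0(x)=\sigma_x$. Next we differentiate \eqref{rat} in $z$, keeping $B'$ fixed, and evaluate at the same point:
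\begin{align*}
Nd\,(G_N-G)(z_0)={}&-e^{-Nf(B_{z_0})}\cJ_{B_{z_0}}\bigl[\partial_zp_z|_{z=z_0}\bigr]\\
={}&-\sigma_x\,\partial_z\bigl[\alpha_0(z)D(M,M_z)\bigr]_{z=x}\\
&-\frac{e^{2\pi iNdF(x)}}{|D(M,M)|}\,\partial_zD(M^*,M_z)\big|_{z=x}+O_*(1/N).
\end{align*}
The first term vanishes, because $\alpha_0(z)=D(M_z,M_z)^{-1/2}$ and $D$ is symmetric.

For the second term let $\cN_z=1-M^*\eta(\cdot)M_z$. By Lemma~\ref{lem:alg}, $0$ is a simple eigenvalue of $\cN_x$, with right eigenvector $V$ and left eigenvector $\eta(V)$. Subtracting the equations for $M_z$ and $M^*$ gives
$$\cN_z(M_z-M^*)=(x-z)M^*M_z .$$
Differentiate at $z=x$, where $M_z-M^*=-2iV$, and pair with $\eta(V)$. This yields
$$2i\la\eta(V),\cN_x'V\ra=\la\eta(V),M^*M\ra=\Tr V .$$
By first order perturbation theory, $\partial_zD(M^*,M_z)|_{z=x}=D^\circ\Tr V/(2i\la V,\eta(V)\ra)$. Since $\Tr V=\pi d\rho$, this proves \eqref{GN}.

Let $\tilde\mu_N$ be the convolution of $\mu_N$ with the Cauchy law of width $y_0$. Its density is $\tilde\rho_N=-\frac1\pi\Im G_N(\cdot+iy_0)$; let $\tilde F_N$ be its distribution function. Choose a smooth $h$ with tame $C^8$ norm that equals $1$ on $(-\infty,x]$ and $0$ to the right of $x+\frac12\dist(x,\partial\cB)$. Then
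$$\tilde F_N(x)-F(x)=\int h\,d(\tilde\mu_N-\mu)-\int_x^\infty h\,(\tilde\rho_N-\rho).$$
The convolution changes $h$ by $O_*(y_0\log N)$, so the first integral is $O_*(N^{-2})$ by (K2). The second is $O_*(N^{-2})$ by \eqref{GN} and one integration by parts. Finally, for $s=N^{-2}$,
$$\tilde F_N(x-s)-y_0/s\le F_N(x)\le\tilde F_N(x+s)+y_0/s ,$$
and \eqref{FN} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
Now $A_0=0$. Mean eigenvalue distributions add over orthogonal summands with weights $d_j/d$, whether or not the summands are independent. So we may assume that $(A_l)$ is nonzero and irreducible. Then every $B=x\neq0$ is irreducible.

\emph{Smoothness.} The matrix $X_N$ is linear in a standard Gaussian vector $g$ of dimension $n=rN^2$. Hence $\mu_N$ is the law of $|g|\,\xi$, for a real random variable $\xi$ independent of $|g|$. The density $q$ of $\log|g|$ is proportional to $\exp(nt-e^{2t}/2)$. It satisfies $\|q\|_\infty\le\|q'\|_{L^1}\le\sqrt{2n}$ and $\|q'\|_\infty\le\|q''\|_{L^1}\le4n$. Therefore $|x|\rho_N(x)=\EE[q(\log|x/\xi|);\,x\xi>0]$ is smooth for $x\ne0$, and
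\begin{equation}\label{smooth}
|x|\rho_N(x)+x^2|\rho_N'(x)|\le CN^2 .
\end{equation}

\emph{Points of $\cB$.} By \eqref{smooth}, $|\rho_N(x)-\tilde\rho_N(x)|\le C\delta(x)^{-2}N^2y_0\log(2/y_0)$. So \eqref{main} and \eqref{mainF} follow from Proposition~\ref{prop:G}.

\emph{Points outside $\cB\cup\Sigma$.} For $\Im z>0$, write $M(z)=SUS^*$ with $S$ as in \eqref{S} and $U$ unitary. Let $\tilde\eta$ be the transformed covariance map, so that $zS^*S=U^*+\tilde\eta(U)$. The imaginary part of this equation gives $\tilde\eta(-\Im U)\le-\Im U$. As in Lemma~\ref{lem:alg}, $\tilde\eta$ is then a contraction, and hence $\|M(z)\|\le2\sqrt d/|z|$.

As $z\to x\notin\cB\cup\Sigma$, each limit point of $M(z)$ solves \eqref{dyson}, and it has $V=0$ by Lemma~\ref{lem:alg}(a). So $\mu$ is carried by $\cB\cup\Sigma$. For such $x$, with $\delta=\delta(x)$, it has no mass in $(x-\delta,x+\delta)$, and \eqref{mainF} follows from (K2).

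By (K2), the expected number of eigenvalues within $\delta/2$ of $x$ is at most $1/2$ when $N\ge C\delta^{-8}$. The distance from $x$ to the spectrum is a $CN^{-1/2}$-Lipschitz function of $g$. Gaussian concentration therefore gives $\mu_N([x-\delta/4,x+\delta/4])\le e^{-cN\delta^2}$. Averaging over an interval of length $\delta N^{-4}/4$ and using \eqref{smooth}, we get
$$\rho_N(x)\le C\delta^{-1}\bigl(N^4e^{-cN\delta^2}+N^{-2}\bigr)\le C\delta^{-C}N^{-2}.$$
For $N<C\delta^{-8}$ the last bound follows from \eqref{smooth} alone.\qed

\subsection{Proof of Theorem \ref{thm:tv}}
The supremum in the theorem equals $\sup_E(\mu(E)-\mu_N(E))$. By (K3), the points of $\Sigma$ do not increase it, and $\mu$ has no atom other than possibly $0$. Off $\Sigma$ the density of $\mu$ is semialgebraic and integrable. Its Puiseux expansions give $\mu\{0<\delta<\ee\}\le C\ee^c$. Since $\mu$ has bounded support, \eqref{main} bounds the supremum by $C\ee^c+C\ee^{-C}/N$. Taking for $\ee$ a small negative power of $N$ proves the upper bound.

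For the lower bound, note that the limit law of each summand is symmetric and is not concentrated at $0$. So $b=\max_j\sup\cB^{(j)}$ is positive. Just to the left of $b$, only summands with $\sup\cB^{(j)}=b$ occur in \eqref{main}. Their cosines are $\cos(2\pi N\theta_j)$ with $\theta_j=d_j(1-F^{(j)})$. These phases are analytic, have negative derivatives and tend to $0$ at $b$. Two of them with identical derivatives therefore coincide. Choose a compact interval on which distinct phases have distinct derivatives at every point, and integrate \eqref{main} over it against one of the cosines. Terms with a different phase contribute $O(N^{-2})$. Terms with the same phase contribute amounts of order $1/N$, all of the same sign. This proves the lower bound.

In the irreducible case, the limit of $N\int_K|\rho_N-\rho|$ follows from \eqref{main}, because $F'=\rho>0$ on $K$ and $|\cos|$ has mean $2/\pi$. Between consecutive zeros of the cosine, $F_N-F$ changes by $\pm\kappa/(\pi dN^2)+O(N^{-3})$. This gives the last assertion.\qed

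\subsection{Proof of Theorem \ref{thm:poly}}
Call a selfadjoint pencil $L=B-\sum A_lx_l$ \emph{regular} if $B$ is invertible and $M(\cdot)$ extends holomorphically from $\HH$ to a neighborhood of $B$. Congruence preserves regularity. For a regular pencil, $L(s)=B-X_\infty$ has no kernel, because $M(B+iy)$ stays bounded as $y\downarrow0$. Let $n_-$ denote the number of negative eigenvalues.

\begin{lemma}\label{lem:reg}
If $L$ is regular, then $\frac1N\EE\,n_-(L(W))=c_L+O(N^{-2})$ for some constant $c_L$.
\end{lemma}

\begin{proof}
We use induction on $d$. Suppose first that $B$ is irreducible. If $V>0$ at $B$, apply \eqref{FN} with $A_0=-B$ and $x=0$. Otherwise $V=0$ by Lemma~\ref{lem:alg}(a). Local uniqueness then shows that $M(B+x)$ is selfadjoint for small real $x$. So $L(s)$ has no spectrum near $0$, and (K2) applies.

If $B$ is not irreducible, let $U\neq\CC^d$ be a minimal nonzero invariant subspace of $(B^{-1}A_l)$. These matrices are selfadjoint for the form $v^*Bu$. So the space $U^\perp$ orthogonal to $U$ for this form is invariant, and $U\cap U^\perp$ is $0$ or $U$.

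In the first case $L$ is congruent to a direct sum of two smaller pencils. Both are regular, as one sees by evaluating $M$ at block diagonal arguments. The induction hypothesis applies to them.

In the second case, a basis adapted to $U\subset U^\perp\subset\CC^d$ gives
$$L=\begin{bmatrix}0&0&T\\0&L_1&*\\T^*&*&*\end{bmatrix},$$
where $T$ and $L_1$ are square pencils with invertible constant terms, and $L_1$ may be absent. Almost surely $T(W)$ is invertible, and then $n_-(L(W))=N\dim U+n_-(L_1(W))$. It remains to show that $L_1$ is regular.

Since $L(s)$ has no kernel, neither has $T(s)^*$. The algebra is finite, so neither has $T(s)$. Fix a small $y>0$ and a small $E$ with $\Im E>0$, and let
$$R=\bigl(L(s)+\diag(i\ee,E,iy)\bigr)^{-1}.$$
By regularity, $(\mathrm{id}\otimes\tau)(R^*\diag(\ee,\Im E,y)R)$ stays bounded as $\ee\downarrow0$. So $\ee R_{12}\to0$ in $L^2(\tau)$, while $R_{22}$ and $R_{32}$ stay bounded there. The first block row reads $i\ee R_{12}+T(s)R_{32}=0$, which forces $R_{32}\to0$ weakly. The second block row then gives $R_{22}\to(L_1(s)+E)^{-1}$ weakly. Hence
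$$(\mathrm{id}\otimes\tau)(L_1(s)+E)^{-1}=M\bigl(B+\diag(0,E,iy)\bigr)_{22},$$
and the right side is holomorphic near $E=0$.
\end{proof}

By selfadjoint linearization \cite{An}, whose construction is unchanged for matrix coefficients, there is a pencil $L_z=z\Pi-A_0-\sum A_lx_l$ with the following properties. The $A_l$ are selfadjoint and $\Pi$ is the projection onto the first block. The complementary diagonal block has a polynomial inverse, and the Schur complement is $z-\mathfrak p$. The complementary block is invertible at every selfadjoint tuple, so its inertia is constant. For real $x$ we thus have
$$n_-(L_x(W))=n_-(x-\mathfrak p(W))+Nk_0$$
with a constant $k_0$.

We check that $L_x$ is regular for all but finitely many $x$. The matrix $\hat B_x=x\Pi-A_0$ is invertible unless $x$ is an eigenvalue of $\mathfrak p(0)$. For $\Im z>0$ the operator $L_z(s)$ is invertible. So $M(\cdot)$ is holomorphic in a full neighborhood of $\hat B_z$, and $D(M,M)\ne0$ there. The pairs $(z,M)$ satisfying $\hat B_zM=1+\eta(M)M$ and $D(M,M)\neq0$ form an algebraic curve, on which the projection to $z$ is locally biholomorphic. This projection is a finite covering over the complement of a finite set. Hence $M(\hat B_z)$ continues, with $D(M,M)\neq0$, through each real $x$ outside that set. We obtain a holomorphic solution of \eqref{dyson} on a ball around $\hat B_x$. It agrees with $M(\cdot)$ near $\hat B_{x+i\ee}$, and hence on the intersection of the ball with $\HH$.

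At a regular $x$, Lemma~\ref{lem:reg} shows that $F_N^{\mathfrak p}(x)$ is a constant plus $O(N^{-2})$. Since $L_x(s)$ has no kernel, $x$ is not an atom of $\mathfrak p(s)$. By weak convergence the constant is $F^{\mathfrak p}(x)$.\qed

\section{Results and Discussion}\label{sec:ex}
\subsection{Semicircle and Marchenko--Pastur laws}
Let $(A_l)$ be irreducible with $\eta(1)=1$, and let $1,\lambda_2,\dots,\lambda_{d^2}$ be the eigenvalues of $\eta$. Then $M=(x-i\sqrt{4-x^2})/2$ is scalar. For $0<|x|<2$, Theorem~\ref{thm:local} reads
$$\rho_N(x)=\frac{\sqrt{4-x^2}}{2\pi}-\frac{\cos(2\pi NdF(x))}{\pi Nd\,(4-x^2)}
\prod_{a=2}^{d^2}\frac{1-\lambda_a}{\sqrt{(1+\lambda_a)^2-\lambda_ax^2}}+O_x(N^{-2}).$$
All these models have the same limit, but the correction depends on the block structure. For $d=1$ we recover the GUE formula of \cite{KB,GFF}. For $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ with one square complex Gaussian block, the eigenvalues of $\eta$ are $1,-1,0,0$ and the product equals $2/|x|$. The substitution $t=x^2$ then gives the correction to the Marchenko--Pastur density with ratio one.

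\subsection{Block Toeplitz matrices}
The matrix \eqref{toep} is unitarily equivalent to
$$(W_1-W_3)\oplus\begin{bmatrix}W_1+W_3&\sqrt2\,W_2\\\sqrt2\,W_2&W_1\end{bmatrix}.$$
Both summands are irreducible. Where their bulks overlap, the mean density carries two superposed oscillations. The first is that of a rescaled GUE matrix. The amplitude of the second is obtained from \eqref{kappa} by solving a $2\times2$ matrix equation.

\subsection{General remarks on convergence}
The theorems concern the mean distribution, with $d$ and the coefficients fixed, and the proofs use the Gaussian law throughout. The exponent $C$ in Theorem~\ref{thm:local} is not explicit. For this reason we do not determine the exact global rate in total variation, which depends on the behavior near $\Sigma$. For general polynomials we prove the estimate for the distribution function only.

\section{Conclusion}\label{sec:con}
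The matrix equation of \cite{ROBS} determines more than the weak limit of a centered Gaussian block matrix. Away from finitely many points, its solution gives the mean density, including the oscillations on the scale of the eigenvalue spacing, and the mean distribution function, both with error $O(N^{-2})$.

\begin{thebibliography}{99}\small
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger, Stability of the matrix Dyson equation and random matrices with correlations, \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{AEKN} J. Alt, L. Erd\H{o}s, T. Kr\"uger, Yu. Nemish, Location of the spectrum of Kronecker random matrices, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55 (2019).
\bibitem{An} G. W. Anderson, Convergence of the largest singular value of a polynomial in independent Wigner matrices, \emph{Ann. Probab.} 41 (2013).
\bibitem{BM} M. Banna, T. Mai, H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information, \emph{J. Funct. Anal.} 279 (2020).
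\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BH} E. Br\'ezin, S. Hikami, Characteristic polynomials of random matrices, \emph{Comm. Math. Phys.} 214 (2000).
\bibitem{CFGK} F. Constantinescu, G. Felder, K. Gawedzki, A. Kupiainen, Analyticity of density of states in a gauge-invariant model for disordered electronic systems, \emph{J. Stat. Phys.} 48 (1987).
\bibitem{DPS} M. Disertori, H. Pinson, T. Spencer, Density of states for random band matrices, \emph{Comm. Math. Phys.} 232 (2002).
\bibitem{EKN} L. Erd\H{o}s, T. Kr\"uger, Yu. Nemish, Local laws for polynomials of Wigner matrices, \emph{J. Funct. Anal.} 278 (2020).
\bibitem{EH} D. E. Evans, R. H{\o}egh-Krohn, Spectral properties of positive maps on $C^*$-algebras, \emph{J. London Math. Soc.} 17 (1978).
\bibitem{Fy} Y. V. Fyodorov, Negative moments of characteristic polynomials of random matrices: Ingham--Siegel integral as an alternative to Hubbard--Stratonovich transformation, \emph{Nuclear Phys. B} 621 (2002).
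\bibitem{GFF} T. M. Garoni, P. J. Forrester, N. E. Frankel, Asymptotic corrections to the eigenvalue density of the GUE and LUE, \emph{J. Math. Phys.} 46 (2005).
\bibitem{GHW} A. Guionnet, J. Huang, X. Wang, Bulk universality for polynomials of Wigner matrices, arXiv:2612.10014.
\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005).
\bibitem{HRS} J. W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007).
\bibitem{KB} F. Kalisch, D. Braak, Exact density of states for finite Gaussian random matrix ensembles via supersymmetry, \emph{J. Phys. A} 35 (2002).
\bibitem{MSY} T. Mai, R. Speicher, S. Yin, The free field: realization via unbounded operators and Atiyah property, \emph{J. Funct. Anal.} 285 (2023).
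\bibitem{Pa} F. Parraud, Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices, \emph{Comm. Math. Phys.} 399 (2023).
\bibitem{ROBS} R. Rashidi Far, T. Oraby, W. Bryc, R. Speicher, Spectra of large block matrices, arXiv:cs/0610045.
\bibitem{Sh} M. Shamis, Density of states for GUE, GOE, and interpolating ensembles through supersymmetric approach, arXiv:1307.3698.
\bibitem{SW} P. von Soosten, S. Warzel, Random characteristics for Wigner matrices, \emph{Electron. Commun. Probab.} 24 (2019).
\end{thebibliography}
\end{document}
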